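# The Optimal Production Transport: Lipschitz Regularity and Free Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine the interior regularity of the optimal production transport model of Fan, Wu and Wu, for the quadratic transport cost and without capacity bounds on the plan. The optimal production jumps between its bounds across an unknown interface, and the potential solves a two-phase obstacle problem for the Monge–Ampère equation. Existing theory gives only a Hölder continuous optimal map. We prove in every dimension that the map is locally bi-Lipschitz if the production cost $p\in C^{1,1}$ satisfies $D^2p\ge-(1-\delta)I$ for some $\delta>0$. The threshold is sharp, since the conclusion fails under $D^2p\ge-(1+\delta)I$. We also classify the blow-ups at degenerate points of the interface. Under a natural nondegeneracy condition, the regions of maximal and minimal production have $C^1$ boundaries wherever they meet. These are the Monge–Ampère counterparts of the theorems of Uraltseva and of Shahgholian, Uraltseva and Weiss for the Laplacian.

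## 1. Introduction

Optimal Transport (OT) began with Monge's problem of moving earth [22], and Kantorovich [21] turned it into a linear program whose dual variables are prices. For the quadratic cost, Brenier [4] proved that the optimal plan is induced by the gradient of a convex function. Caffarelli [5, 6] showed that this map is Hölder continuous if the target is convex and the densities lie between positive constants, and that it is $C^{1,\alpha}$ if the densities are also Hölder continuous. For discontinuous densities the map is in $W^{1,1+\varepsilon}$ [11], but it need not be Lipschitz [27].

In these results both marginals are given. Fan, Wu and Wu [13] introduced the Optimal Production Transport (OPT) model, in which the supply is chosen between two bounds, and designed algorithms for its discrete version. A related model appears in [25]. In the coal example of [13], most producers end up at one of their bounds. Thus the model creates a discontinuous marginal, even from smooth data, and the classical theory says little about its solution.

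We study the OPT model with quadratic cost and no capacity bounds:

$$
\min_{\gamma,u}\ \int \tfrac12|x-y|^2\,d\gamma+\int_{\Omega_1}p\,u\,dx
\quad\text{s.t. } \gamma\ge0 \text{ has marginals } u,v,\quad \hat u\le u\le\overline u. \tag{1.1}
$$

Here $v$ is the demand on $\Omega_2$, $u$ is the production on $\Omega_1$, and $p$ is the unit production cost. We prove three results.

- The optimal map is locally bi-Lipschitz when $\frac12|x|^2+p$ is uniformly convex and $C^{1,1}$ (Theorem 3.1). Nothing is assumed about the interface or the size of the jump.
- An arbitrarily small loss of convexity can destroy this conclusion (Theorem 4.1).
- The blow-ups at degenerate points are semidefinite quadratic forms or one-dimensional profiles, so the two production regions never form a cross. Under a nondegeneracy condition, their boundaries are $C^1$ where they meet (Theorems 5.1 and 5.2).

For $\hat u=0$ and $p=0$, (1.1) is a partial transport problem with a single active phase, which is studied in [7, 8, 12, 14]. For $\hat u>0$, its linear analogue is the two-phase obstacle problem $\Delta w=\lambda_+1_{\{w>0\}}-\lambda_-1_{\{w<0\}}$. For that equation, Weiss [28] established a monotonicity formula, Uraltseva [26] proved $C^{1,1}$ regularity (see also [23]), and Shahgholian, Uraltseva and Weiss [24] proved $C^1$ regularity at branch points. We know of no previous version of these results for the Monge–Ampère equation.

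Two difficulties arise. (1) The proofs in [23, 24, 26] rest on the Alt–Caffarelli–Friedman formula [1], which is not available for our linearized operator. (2) The equation is affine invariant, so the sections of the potential may degenerate slowly over infinitely many scales, even when every affine blow-up is a quadratic polynomial.

For difficulty (1), we use a first-order monotonicity formula involving the potential and its Legendre transform. It is inspired by Weiss [28] and by Collins and Tong [10], whose different formula gives the homogeneity of blow-ups at the boundary of convex domains. Related integrals appear in [9]. We classify homogeneous solutions through the equality case of the Brascamp–Lieb inequality [3], in the spirit of [20].

For difficulty (2), we show that an elongated section confines the region of maximal production, either approximately to a convex set or to a thin slab. In the first case the interface flattens. In the second case the extra production makes the next section rounder, and this gain absorbs all nonlinear errors. Tracking an averaged Hessian across scales is an idea from [2], and our excess decay lemma is modeled on [18].

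Section 2 derives the two-phase equation, and Section 3 proves the Lipschitz estimate. Section 4 gives the counterexample. Section 5 applies the estimate to the free boundaries, and Section 6 concludes. Appendix A proves the excess decay lemma.

## 2. Two-Phase OPT Model

Let $n\ge2$. We use the following hypotheses.

**(H1)** The sets $\Omega_1,\Omega_2\subset\mathbb R^n$ are bounded and open, and $\Omega_2$ is convex. The functions $\hat u\le\overline u$ and $v$ are Hölder continuous and bounded below by a positive constant. Moreover, $\int\hat u<\int v<\int\overline u$.

**(H2)** $p\in C^{1,1}(\mathbb R^n)$ and $D^2p\ge-(1-\delta_0)I$ for some $\delta_0>0$.

Put $h=\frac12|x|^2+p$. As in [13], the production cost can be absorbed into the transport cost. The objective is then $\int(h(x)-x\cdot y)\,d\gamma$ plus a constant.

**Theorem 2.1.** *Assume (H1) and let $p$ be continuous. Then (1.1) has exactly one solution. A feasible pair $(\gamma,u)$ is this solution if and only if there is a convex function $\psi$ with $\gamma=(\mathrm{id},\nabla\psi)_\#u$ and*

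$$
u=\overline u\ \text{ a.e. on }\{\psi>h\},\qquad u=\hat u\ \text{ a.e. on }\{\psi<h\}. \tag{2.1}
$$

*Proof.* Write $\psi^*(y)=\sup_{x\in\Omega_1}(x\cdot y-\psi(x))$ and take $R$ with $\Omega_2\subset B_R$. By Kantorovich duality, the least cost for a fixed $u$ is the maximum of $\int(h-\psi)u-\int\psi^*v$ over convex $R$-Lipschitz functions with $\psi(0)=0$. This functional is affine in $u$, concave in $\psi$, and separately continuous. Both variables range over compact convex sets, for the weak-$*$ and the locally uniform topology respectively. Hence there is a saddle point $(u,\psi)$.

The function $\psi$ is a Brenier potential for $u$, and $u$ minimizes $\int(h-\psi)u$ among feasible productions. By the bathtub principle, (2.1) holds after a constant is added to $\psi$.

Conversely, suppose the stated conditions hold. For any feasible $(\gamma',u')$,

$$
\mathrm{Cost}(\gamma')-\mathrm{Cost}(\gamma)=\int\big(\psi(x)+\psi^*(y)-x\cdot y\big)\,d\gamma'+\int(\psi-h)(u-u')\,dx. \tag{2.2}
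$$

Both terms are nonnegative. The first vanishes only if $x=\nabla\psi^*(y)$ holds $\gamma'$-a.e., and this determines $\gamma'$. ∎

By [6] (see also [15]), $\psi$ is locally strictly convex and $C^{1,\alpha}$ in $\Omega_1$, and it is an Alexandrov solution of $\det D^2\psi=u/v(\nabla\psi)$. Set

$$w=\psi-h,\qquad f_+=\overline u/v(\nabla\psi),\qquad f_-=\hat u/v(\nabla\psi).$$

The function $w$ is the unit profit of the producer. The functions $f_\pm$ are positive and locally Hölder continuous, and

$$
\det D^2\psi=f,\qquad f_-\le f\le f_+,\qquad f=f_\pm\ \text{ on }\{\pm w>0\}. \tag{2.3}
$$

We call $f$ the density of $\psi$.

## 3. Lipschitz Regularity Analysis

The main result is the following.

**Theorem 3.1.** *Assume (H1) and (H2). Then $\psi\in C^{1,1}_{\rm loc}(\Omega_1)$. On each compact subset of $\Omega_1$ there is a constant $C$ such that*

$$C^{-1}I\le D^2\psi\le CI\quad\text{a.e.}$$

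*The same holds for every strictly convex solution of (2.3) in which $f_\pm$ are positive and Hölder continuous and $h\in C^{1,1}$ is uniformly convex.*

**Remark 3.2.** If $\hat u<\overline u$, the Jacobian of $\nabla\psi$ jumps where the phases meet, so the map is not $C^1$ in general. The theorem also gives an error bound for approximate plans, by the usual argument (see [16]). For $x$ in a compact set $\Omega'\subset\Omega_1$ and $y\in\Omega_2$, it implies $\psi(x)+\psi^*(y)-x\cdot y\ge c|y-\nabla\psi(x)|^2$. By (2.2), a feasible plan whose cost is within $\varepsilon$ of the optimum satisfies $\int_{\Omega'\times\Omega_2}|y-\nabla\psi(x)|^2d\gamma'\le C\varepsilon$.

### 3.1. Sections and Rescalings

We work in a ball compactly contained in $\Omega_1$, with centers $z$ in a smaller concentric ball. Constants never depend on the center or the scale.

Given $z$, translate it to the origin, subtract the tangent plane of $\psi$ from both $\psi$ and $h$, and multiply both by $f_-(z)^{-1/n}$. Then, for a fixed $\Lambda\geq 1$,

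$$
\psi\ge0=\psi(0),\quad f_-(0)=1,\quad \Lambda^{-1}\le f_\pm\le\Lambda,\quad \Lambda^{-1}I\le D^2h\le\Lambda I .
$$

Write $\psi_r(x)=r^{-2}\psi(rx)$, and likewise $h_r$ and $w_r$. For $T\in SL(n)$, the density of $\psi_r\circ T$ is $f(rTx)$. Let $S_r=S_r(z)=\{\psi<r^2\}$.

We call $\psi\ge0=\psi(0)$ *normalized* if $B_{1/C_0}\subset\{\psi<1\}\subset B_{C_0}$, where $C_0$ is a large fixed constant. An *entire solution* is a convex function on $\mathbb R^n$ with $\psi\ge0=\psi(0)$, bounded sections, and density in $[\Lambda^{-1},\Lambda]$.

We use the following standard facts [5, 15, 19]. They hold for $r\le r_0$, and for all $r$ in the case of entire solutions.

- **(F1)** Some $T\in SL(n)$ makes $\psi_r\circ T$ normalized. If $z'\in\overline{S_r(z)}$, then $S_r(z)\subset S_{Cr}(z')$.
- **(F2)** For a small $\beta>0$, a normalized solution satisfies
 $$c\min\{|x|^{1+\beta},|x|^{1/\beta}\}\le\psi\le C\max\{|x|^{1+\beta},|x|^{1/\beta}\}$$
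 on its compactly contained sections. Normalized rescalings with $r\to0$, and normalized entire solutions, subconverge in $C^1_{\rm loc}(\mathbb R^n)$ to an entire solution. Their densities converge weakly.
- **(F3)** Solutions are $C^{2,\alpha}$, with interior estimates, where the density is $C^\alpha$. They are smooth where the density is smooth. Entire solutions with constant density are quadratic (Jörgens–Calabi–Pogorelov).

After decreasing $\beta$, we may assume that $f_\pm\in C^\beta$ and that their oscillation on $S_r$ is at most $Cr^\beta$.

### 3.2. Monotonicity Formula

Let $\Phi(s)=\frac12(1-s)_+^2$ and $Z=x\cdot\nabla\psi-2\psi$. Define

$$
\mathcal D(\psi)=\int Z\,\big[\Phi'(\psi+Z)-\Phi'(\psi)\big]f\,dx,\qquad
\mathcal W(\psi)=\int\Phi(\psi^*)\,dy+\int\Phi(\psi)f\,dx .
$$

Since $\Phi$ is convex, $\mathcal D\ge0$, and equality forces $Z=0$ on $\{\psi<1\}$. Both functionals are invariant under $SL(n)$ and continuous under the convergence in (F2). Below, "homogeneous" means homogeneous of degree two unless stated otherwise.

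**Lemma 3.3.** *For small $r$, and for all $r$ if $\psi$ is entire,*

$$
r\frac d{dr}\int\Phi(\psi_r^*)\,dy+\int f(rx)\,r\partial_r\Phi(\psi_r)\,dx=-\mathcal D(\psi_r). \tag{3.1}
$$

*If $\psi$ is entire and $f$ is nonincreasing along rays from the origin, then $\mathcal W(\psi_r)$ is bounded and nonincreasing in $r$. It is constant only if $\psi$ is homogeneous.*

*Proof.* Let $Z$ be associated with $\psi_r$, so that $r\partial_r\psi_r=Z$. At $y=\nabla\psi_r(x)$ we have $\psi_r^*=\psi_r+Z$ and $r\partial_r\psi_r^*=x\cdot y-2\psi_r^*=-Z$. The substitution $dy=f(rx)\,dx$ gives (3.1).

If $r\mapsto f(rx)$ is nonincreasing, the product rule at each fixed $x$ yields

$$\mathcal W(\psi_{r_1})-\mathcal W(\psi_{r_2})\ge\int_{r_1}^{r_2}\mathcal D(\psi_r)\frac{dr}r\qquad(r_1<r_2).$$

This gives the monotonicity and the equality case. Boundedness follows from (F1) and affine invariance. ∎

For $0\le\kappa\le\Lambda-1$ put

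$$P_\kappa(x)=\tfrac12|x|^2+\tfrac\kappa2(x_n)_+^2,\qquad g_\kappa=\det D^2P_\kappa=1+\kappa1_{\{x_n>0\}}.$$

Since $Z=0$ for $P_\kappa$, we have $\mathcal W(P_\kappa)=2\int\Phi(P_\kappa)g_\kappa=\frac12(1+\sqrt{1+\kappa})\,\mathcal W(P_0)$.

A *cap* with data $(\nu,Q)$ is a closed convex set $K$ such that

$$\{Q\le\nu\cdot x\}\subset K\subset\{Q\le\Lambda^2\,\nu\cdot x\},$$

where $|\nu|=1$ and $Q\ge0$ is a quadratic form. Then $(rT)^{-1}K$ is a cap with data $|T^\top\nu|^{-1}(T^\top\nu,\ rQ\circ T)$.

If $Q=0$, the cap is a half-space. If $Q\ne0$, it is not a cone. Indeed, take $x$ with $Q(x)>0$ and $\nu\cdot x>0$. Small multiples of $x$ lie in $K$ and large ones do not.

**Lemma 3.4.** *Let $\psi$ be an entire solution with density $1+\kappa1_K$, where $K$ is a cap. There are $r_j\to0$ and $T_j\in SL(n)$ such that $\psi_{r_j}\circ T_j\to P_\kappa$ and $(r_jT_j)^{-1}K$ has data $(e_n,Q_j)$ with $Q_j\to0$. If $K$ is a half-space, then $\psi\circ T=P_\kappa$ for some $T\in SL(n)$ with $T^{-1}K=\{x_n\ge0\}$.*

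*Proof.* For $\kappa=0$ this follows from (F3), so let $\kappa>0$.

*Step 1: $\psi$ is homogeneous.* Then $K$ is a cone, and we may assume that the density is $g=g_\kappa$. Let $e\perp e_n$, and put $A=D^2\psi$, which is smooth off $\{x_n=0\}$. We claim that

$$
\int_{\{x_n\ne0\}}\Phi(\psi)\big[\operatorname{tr}\big(A(x)^{-1}A(x+e)\big)-n\big]g\,dx\le-\int\Phi'(\psi)\,x\cdot\big(\nabla\psi(x+e)-\nabla\psi(x)\big)g\,dx. \tag{3.2}
$$

To prove this, solve $\det D^2\tilde\psi=\tilde g(x_n)$ in a large section of $\psi$, with the same constant boundary value and with $\tilde g$ a mollification of $g$. The solution is smooth inside. The matrix $\tilde g\,(D^2\tilde\psi)^{-1}$ is divergence free, and $\chi=x\cdot\nabla\tilde\psi-\tilde\psi$ has gradient $D^2\tilde\psi\,x$.

Integration by parts therefore gives (3.2) for $\tilde\psi$ as an equality, with $\Phi(\chi)$ and $\Phi'(\chi)$ as the weights. The bracket is nonnegative by the arithmetic–geometric mean inequality, because the two Hessians have the same determinant. As $\tilde g\to g$, we have $\tilde\psi\to\psi$ in $C^1_{\rm loc}$, and in $C^2_{\rm loc}$ off the hyperplane. Homogeneity gives $\chi\to\psi$, and Fatou's lemma proves (3.2).

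Now add (3.2) for $se$ and $-se$ and divide by $s^2$. Euler's identity gives $x\cdot\nabla\psi(x\pm se)=2\psi(x\pm se)\mp s\psi_e(x\pm se)$. Hence the right side equals

$$\int(1-\psi)_+\,g\ \partial_eR_s\,dx,\qquad R_s(x)=\int_{-1}^1(1-2|t|)\,\psi_e(x+ste)\,dt .$$

As $s\to0$, $R_s\to0$ locally uniformly. Since $(1-\psi)_+g$ is Lipschitz in the direction $e$, the right side tends to zero.

On the left, the combined bracket tends to $\operatorname{tr}(A^{-1}\partial_{ee}A)=|A^{-1/2}(\partial_eA)A^{-1/2}|^2$. Fatou's lemma and homogeneity show that $\partial_eA=0$ off the hyperplane. Being also homogeneous of degree zero, $A$ equals a constant $A_\pm$ on $\{\pm x_n>0\}$. Since $\psi\in C^1$, the difference $A_+-A_-$ is a multiple of $e_n\otimes e_n$. Choose $T\in SL(n)$ preserving $\{x_n>0\}$ with $T^\top A_-T=I$. Then $\psi\circ T=P_\kappa$.

*Step 2: the general case.* Since $K$ is convex and contains $0$, Lemma 3.3 applies. Thus $\mathcal W(\psi_r)$ has limits $\mathcal W_0\ge\mathcal W_\infty$ at $r=0$ and $r=\infty$.

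Let $r_j\to0$ or $r_j\to\infty$. Normalize $\psi_{r_j}$ by $T_j$, rotating so that the cap has data $(e_n,Q_j)$. A subsequence converges to an entire solution $\tilde\psi$ for which $\mathcal W(\tilde\psi_r)$ is constant in $r$. Along a further subsequence, one of two cases occurs.

(a) $|Q_j|\to\infty$. The indicators of the caps tend to zero a.e. So $\tilde\psi$ is quadratic and $\mathcal W(\tilde\psi)=\mathcal W(P_0)$.

(b) $Q_j$ converges and the caps converge to a cap. By Lemma 3.3, $\tilde\psi$ is homogeneous. Hence $Q_j\to0$, and by Step 1 we may adjust $T_j$ so that $\tilde\psi=P_\kappa$.

So $\mathcal W_0$ and $\mathcal W_\infty$ each equal one of the two numbers $\mathcal W(P_0)<\mathcal W(P_\kappa)$. If $\mathcal W_0>\mathcal W_\infty$, case (b) occurs as $r_j\to0$, as required. If $\mathcal W_0=\mathcal W_\infty$, then $\psi$ is homogeneous and Step 1 applies. When $K$ is a half-space, case (a) is impossible, so the two limits agree. ∎

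### 3.3. Decay of the Excess

Fix $\kappa\in[0,\Lambda-1]$. For a convex $\psi\in C^1(B_1)$ with density $f\in[\Lambda^{-1},\Lambda]$, put

$$E(\psi)=\min_{a\in\mathbb R^n}\int_{B_1}|\nabla\psi-\nabla P_\kappa-a|^2,\qquad m(\psi)=\int_{B_1}|f-g_\kappa| .$$

Let $\phi$ be $\psi-P_\kappa$ minus the affine function for which $\int_{B_1}\phi=0$ and $\int_{B_1}|\nabla\phi|^2=E$. By convexity, $\|\phi\|_{C^1(B_{3/4})}\to0$ as $E\to0$. In particular, if $\psi\ge0=\psi(0)$ and $E$ is small, then $\psi$ is normalized.

**Lemma 3.5.** *There are $\theta\in(0,\frac1{10})$, $\varepsilon_0>0$ and $C$, depending only on $n$ and $\Lambda$, with the following properties whenever $E=E(\psi)\le\varepsilon_0$.*

*(i) There is $R\in SL(n)$ preserving $\{x_n>0\}$ such that*

$$|R-I|\le C\sqrt E,\qquad E(\psi_\theta\circ R)\le\tfrac12E+Cm^{1+1/n}.$$

*(ii) For each $\zeta\in C_c^\infty(B_{1/2})$,*

$$\Big|\int g_\kappa\,\nabla\zeta(\nabla P_\kappa)\cdot\nabla\phi+\int\zeta(\nabla P_\kappa)(f-g_\kappa)\Big|\le C_\zeta\big(E+\sqrt{mE}\big).$$

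The proof is given in Appendix A. We may decrease $\varepsilon_0$ freely.

**Lemma 3.6.** *There is $\varepsilon_1>0$ with the following property. Suppose that $\psi\ge0=\psi(0)$, $E(\psi)\le\varepsilon_1$, and $\int_{B_r}|f-g_\kappa|\le\varepsilon_1r^{n+\beta}$ for all $r\le1$. Then $\{\psi<r^2\}\subset B_{Cr}$ for all $r\le1$.*

*Proof.* Iterate Lemma 3.5(i) to obtain $\psi^k=\psi_{\theta^k}\circ T_k$, with $T_0=I$ and $T_{k+1}=T_kR_k$. As long as $|T_k-I|\le\frac12$, we have $m(\psi^k)\le C\varepsilon_1\theta^{k\beta}$. Hence $E(\psi^k)\le C\varepsilon_1\max\{\frac34,\theta^\beta\}^k$ and $\sum|R_k-I|\le C\sqrt{\varepsilon_1}$. For small $\varepsilon_1$ the induction never stops. Each $\psi^k$ is normalized, which gives the claim. ∎

### 3.4. Thick Case

In this subsection and the next, the center satisfies $w(0)=0$. Then

$$w=\psi+b\cdot x-q,\qquad b=\nabla w(0),\qquad \frac{|x|^2}{2\Lambda}\le q\le\frac{\Lambda|x|^2}2,$$

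and $q$ is convex. Define the continuous functions

$$\lambda(r)=r^{-2}\sup_{S_r}|x|^2,\qquad \tau(r)=\frac{\sup_{S_r}|b\cdot x|}{\sup_{S_r}|x|^2}.$$

Our goal is to bound $\lambda$. Since $\lambda(r)\le Cr^{-2}$, a large value of $\lambda$ forces $r$ to be small. If $\psi_r\circ T$ is normalized, then

$$
\lambda(r)\simeq|T|^2,\qquad \tau(r)\simeq\frac{|T^\top b|}{r|T|^2},\qquad w_r\circ T=\psi_r\circ T+\frac{T^\top b}{r}\cdot x-q_r\circ T. \tag{3.3}
$$

**Lemma 3.7.** *For every $\delta>0$ there is $M$ such that $\lambda(r)\ge M$ and $\tau(r)\ge\delta$ imply $\lambda(s)\le M\lambda(r)$ for all $s\le r$.*

*Proof.* Suppose the claim fails for $M=j$, at a center $z_j$ and a radius $r_j$. Then $r_j\to0$. Denote the normalized rescalings by $\psi^j,w^j,q^j$, and choose $T_j$ so that

$$w^j=\psi^j+b_jx_n-q^j,\qquad b_j\ge c\delta|T_j|^2\to\infty .$$

The forms $Q^j=\Lambda|T_jx|^2/(2b_j)$ are bounded, and $\Lambda^{-2}Q^j\le q^j/b_j\le Q^j$. Pass to a subsequence along which $\psi^j$, $Q^j$, $q^j/b_j$ and $\kappa_j=f_+(z_j)/f_-(z_j)-1$ converge to $\psi^\infty$, $Q$, $q^\infty$ and $\kappa$.

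Then $w^j/b_j\to x_n-q^\infty$ locally uniformly. This limit is concave and somewhere positive, so its zero set is null. Hence $\psi^\infty$ has density $1+\kappa1_K$, where $K=\{q^\infty\le x_n\}$ is a cap with data $(e_n,Q)$.

Fix a small $\varepsilon>0$. By Lemma 3.4 there are $\rho\in(0,1)$ and $T\in SL(n)$, independent of $j$, with the following effect. After the further rescaling $\psi^j\mapsto\psi^j_\rho\circ T$, applied also to $w^j$ and $q^j$, we have for large $j$

$$w^j=\psi^j+b_j'x_n-q^j,\qquad b_j'\to\infty,\qquad q^j\le\varepsilon b_j'|x|^2,\qquad E(\psi^j)\le\varepsilon .$$

Here the excess is taken with respect to $P_{\kappa_j}$.

By (F2), $\psi^j\le C|x|^{1+\beta}$ in $B_1$. So for large $j$, $w^j$ has the sign of $x_n$ on $B_1\cap\{|x_n|>2\varepsilon|x|^{1+\beta}\}$. On this set the density differs from $g_{\kappa_j}$ by $o(1)|x|^\beta$. The rest of $B_s$ has measure at most $C\varepsilon s^{n+\beta}$.

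Lemma 3.6 therefore applies. It gives $\lambda(s)\le C|T_jT|^2\le C'\lambda(r_j)$ for $s\le\rho r_j$. For $\rho r_j\le s\le r_j$ we trivially have $\lambda(s)\le\rho^{-2}\lambda(r_j)$. These constants do not depend on $j$, which is a contradiction. ∎

### 3.5. Thin Case

The next lemma is the central step. It covers in particular all centers with $\nabla w=0$, where nothing is known about the interface.

**Lemma 3.8.** *There are $\delta>0$ and $C$ such that, if $\lambda\ge1/\delta$ and $\tau\le\delta$ on $[r_1,r_2]$, then $\lambda(r_1)\le C\lambda(r_2)$.*

*Proof.* We use the excess with $\kappa=0$.

*Step 1: the iteration.* Let $r\in[r_1,r_2]$ and let $\psi_r\circ T$ be normalized. For a fixed $\rho$ and small $\delta$, (3.3) and (F2) give

$$
\{w_r\circ T\ge0\}\cap B_\rho\subset\{|Tx|^2\le C_\rho\,\delta\,|T|^2\}. \tag{3.4}
$$

This set lies in a slab of width $C_\rho\sqrt\delta$. So the rescaled densities tend to $1$ in $L^1_{\rm loc}$ as $\delta\to0$. By (F2) and (F3), for small $\delta$ there is $T_0\in SL(n)$ with $E(\psi_{r_2}\circ T_0)\le\varepsilon_0$.

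Let $N$ be the largest integer with $\theta^Nr_2\ge r_1$. Apply Lemma 3.5(i) repeatedly to obtain $\psi^k=\psi_{\theta^kr_2}\circ T_k$, with $T_{k+1}=T_kR_k$. Write $E_k,m_k,\phi_k,f^k,f_-^k$ for the corresponding quantities, and put

$$F_k=f^k-f^k_-\ge0,\qquad \omega_k=\sup_{B_1}|f_-^k-1|\le C(\theta^kr_2)^\beta .$$

If $k\le N$ and $E_k\le\varepsilon_0$, then $\psi^k$ is normalized, and $F_k$ vanishes in $B_1$ outside the slab (3.4). Thus $m_k\le\mu$, where $\mu\to0$ as $\delta\to0$. For small $\delta$ it follows that $E_{k+1}\le\varepsilon_0$, so the iteration continues up to $N$. With $\Sigma=\sum_{k\le N}m_k$, summing Lemma 3.5(i) gives

$$
\sum_{k\le N}E_k\le C(1+\mu^{1/n}\Sigma). \tag{3.5}
$$

*Step 2: an averaged Hessian.* Fix a smooth radial function $\eta\ge0$ with integral one. Take it constant for $|x|\le\frac18$, zero for $|x|\ge\frac25$, and with $\eta'<0$ in between. Put $\eta^\theta=\theta^{-n}\eta(\cdot/\theta)$.

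There is a radial $\zeta\in C_c^\infty(B_{1/2})$ with $\Delta\zeta=\eta^\theta-\eta$. With $\hat x=x/|x|$, the trace-free part of $D^2\zeta$ is $-J(|x|)(\hat x\otimes\hat x-I/n)$, where

$$J(s)=\frac{\zeta'(s)}s-\zeta''(s)=s^{-n}\int_s^{s/\theta}t^n|\eta'(t)|\,dt .$$

Thus $J>0$ on $(\theta/8,2/5)$, and $J=0$ elsewhere. Define

$$A_k=\int\psi^k\,D^2\eta=I+O(\sqrt{E_k}),\qquad Y_k=\log\operatorname{tr}\big(T_kA_k^{-1}T_k^\top\big)+\tfrac1n\log\det A_k .$$

By (3.3), $Y_k=\log\lambda(\theta^kr_2)+O(1)$.

Since $\psi^{k+1}=\psi^k_\theta\circ R_k$, we have $A_{k+1}=R_k^\top\tilde A_kR_k$, where $\tilde A_k=I+\int\phi_k\,D^2(\eta^\theta\circ R_k^{-1})$. Using $|R_k-I|\le C\sqrt{E_k}$, and then Lemma 3.5(ii) for the entries of $D^2\zeta$, we get

$$\tilde A_k-A_k=\int\phi_k\,\Delta D^2\zeta+O(E_k)=\int F_k\,D^2\zeta+O(e_k),$$

where $e_k=E_k+\sqrt{m_kE_k}+\omega_k$.

Put $G=T_k^\top T_k/\operatorname{tr}(T_k^\top T_k)$. Then $Y_{k+1}-Y_k$ is the increment from $A_k$ to $\tilde A_k$ of the function

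$$A\mapsto\log\operatorname{tr}(GA^{-1})+\tfrac1n\log\det A .$$

Its gradient at $I$ is $I/n-G$, and its second derivatives near $I$ are bounded independently of $G$. Both matrices are $I+O(\sqrt{E_k})$. Therefore

$$Y_{k+1}-Y_k=\int J\,\Big(\hat x\cdot G\hat x-\frac1n\Big)F_k\,dx+O(e_k).$$

Where $JF_k\ne0$, we have $|x|\ge\theta/8$, and (3.4) gives $\hat x\cdot G\hat x\le C\delta\le1/(2n)$. Hence

$$
Y_{k+1}-Y_k\le-\frac1{2n}\int JF_k+Ce_k. \tag{3.6}
$$

*Step 3: the gain absorbs the errors.* Let $a_k=\int_{B_{1/3}}F_k$. We have $F_{k+1}(x)=F_k(\theta R_kx)$ with $R_k$ close to $I$, and $J\ge c$ on $[\theta/6,1/3]$. So

$$a_k\le C\int JF_k+\theta^na_{k+1},\qquad m_{k+1}\le\theta^{-n}a_k+C\omega_{k+1}.$$

Summing gives $\Sigma\le C+C\sum_{k<N}\int JF_k$. By (3.5), (3.6) and the Cauchy–Schwarz inequality,

$$Y_N-Y_0\le C-c\Sigma+C\mu^{1/n}\Sigma+C\sqrt{\Sigma(1+\mu^{1/n}\Sigma)} .$$

For small $\mu$, the right side is bounded above independently of $\Sigma$. Finally, $\lambda(r_1)\le\theta^{-2}\lambda(\theta^Nr_2)$. ∎

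With these lemmas we can prove the main result.

*Proof of Theorem 3.1.* First let $w(z)=0$. Take $\delta$ from Lemma 3.8. Take $M$ from Lemma 3.7, enlarged so that $M>1/\delta$ and $M>\lambda(r_0)$ for all centers.

Suppose $\lambda(r_1)>M$, and let $r_2>r_1$ be the first radius with $\lambda(r_2)=M$. Let $r_3$ be the largest radius in $[r_1,r_2]$ with $\tau\ge\delta$, or let $r_3=r_1$ if there is none. Lemma 3.8 gives $\lambda(r_3)\le CM$, which is trivial if $r_3=r_2$. If $r_3>r_1$, Lemma 3.7 then gives $\lambda(r_1)\le CM^2$. So $\lambda$ is uniformly bounded at all centers in $\{w=0\}$.

Now let $w(z)\ne0$, with $z$ in a slightly smaller ball, and define $\lambda$ in the same way. Let $r_*$ be the largest $r\le r_0/C$ for which $S_r(z)$ misses $\{w=0\}$. For $r\ge r_*$ we have $\lambda(r)\le C$, either by the inclusion in (F1) and the first case, or because $r\simeq r_0$. On $S_{r_*}(z)$ the density equals $f_+$ throughout or $f_-$ throughout. The $C^{2,\alpha}$ estimate for $\psi_{r_*}$ then bounds $\lambda(r)$ for $r<r_*$.

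Thus all normalizing matrices are bounded. They have determinant one, so every section $S_r$ is comparable to $B_r$. Hence $\psi$ separates from each tangent plane at a rate comparable to $|x-z|^2$, which proves the theorem. ∎

## 4. Sharpness Example

The convexity of $h$ was used in both the thick and the thin case. We now show that it cannot be weakened. The construction uses an anisotropic scaling, as in [27].

**Theorem 4.1.** *Let $n\ge2$ and $\delta>0$. There are data satisfying (H1), with constant $\hat u,\overline u,v$, and a cost $p\in C^{1,1}(\mathbb R^n)$ with $D^2p\ge-(1+\delta)I$, for which the optimal map is not locally Lipschitz in $\Omega_1$.*

*Proof.* *Step 1: a linear equation.* In the $(s,t)$-plane, let $f=1-\kappa$ on $\{2|s|<t<3|s|\}$ and $f=1$ elsewhere. We seek a $C^1$ solution of $\varphi_{ss}+f\varphi_{tt}=0$ that is even in $s$ and homogeneous of some degree $a>2$.

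Take $(a,\kappa)$ near $(2,0)$. Start from $\varphi=\operatorname{Re}(t+is)^a$ on $\{t\ge3s\ge0\}$. Continue it to $\{s\ge0\}$ as a $C^1$ function which on each sector has the form $\operatorname{Re}\big(c\,(t+i\sqrt f s)^a\big)$ with $c\in\mathbb C$. The coefficients depend smoothly on $(a,\kappa)$.

The even extension is a solution exactly when $\mathcal N(a,\kappa):=\varphi_s(0,-1)$ vanishes. We have $\mathcal N(a,0)=a\sin(a\pi)$. For $a=2$, crossing the two rays adds to $t^2-s^2$ first $c_1(t-3s)^2$ and then $-2c_1(t-2s)^2$, where $c_1=\kappa/(10-\kappa)$. So $\mathcal N(2,\kappa)=-2c_1$.

The implicit function theorem gives a solution with $a=2+\kappa/(10\pi)+o(\kappa)$. Fix a small $\kappa>0$. Then $a>2$, and by continuity $\varphi_{tt}\simeq-\varphi_{ss}\simeq|(s,t)|^{a-2}$.

*Step 2: the potential.* Put $\psi(x_1,x_2)=\sup_t\,(tx_2-\varphi(x_1,t))$. This function is convex and $C^1$. Its gradient is a homeomorphism of the plane that fixes the origin and is locally bi-Lipschitz away from it. Its density is $-\varphi_{ss}/\varphi_{tt}$. This equals $1-\kappa$ on a set

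$$U=\{m_1|x_1|^{a-1}<x_2<m_2|x_1|^{a-1}\}$$

and equals $1$ elsewhere. Since $\psi(rx_1,r^{a-1}x_2)=r^a\psi(x)$, we have $\psi\simeq|x_1|^a+|x_2|^{a/(a-1)}$. As $a/(a-1)<2$, $\psi$ is not $C^{1,1}$ at the origin.

*Step 3: the production cost.* Let $h_0(x_1,\cdot)$ be the affine function that agrees with $\psi(x_1,\cdot)$ at the two ends of the slice of $U$. By scaling, $h_0=k_1|x_1|x_2+k_2|x_1|^a$. Strict convexity gives $\psi<h_0$ in $U$ and $\psi>h_0$ outside $\overline U$.

Let $\chi$ be homogeneous of degree zero and smooth off the origin, with $\chi=1$ for $|x_2|\le|x_1|$ and $\chi=0$ for $|x_2|\ge2|x_1|$. Then

$$h=k_1|x_1|x_2\,\chi+k_2|x_1|^a$$

is locally $C^{1,1}$. Near the origin on $\{|x_2|\ge|x_1|\}$, we have $\psi\ge c|x|^{a/(a-1)}$, while $h$ and $h_0$ are $O(|x|^2)$. So $\psi-h$ and $\psi-h_0$ have the same sign near the origin.

Cut off $h$ away from the origin. If $n>2$, add $\frac12\sum_{i\ge3}x_i^2$ to both $\psi$ and $h$. For small $\varepsilon$, the cost $p=\varepsilon h-\frac12|x|^2$ satisfies $D^2p\ge-(1+\delta)I$.

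Let $\Omega_2$ be a small ball about $0$ and let $\Omega_1=(\varepsilon\nabla\psi)^{-1}(\Omega_2)$. Take $v=\varepsilon^{-n}$, $\hat u=1-\kappa$ and $\overline u=1$. By Theorem 2.1, the optimal map is $\varepsilon\nabla\psi$. ∎

## 5. Application: Boundaries of the Production Regions

In this section we assume, besides (H1) and (H2), that $\hat u<\overline u$, that $\hat u,\overline u,v$ are Lipschitz, and that $p\in C^{2,1}$. By Theorem 3.1, $f_\pm$ are locally Lipschitz. Let

$$\Gamma^\pm=\Omega_1\cap\partial\{\pm w>0\}.$$

Near a zero of $w$ with $\nabla w\ne0$, the implicit function theorem shows that $\Gamma^+=\Gamma^-$ is a $C^{1,1}$ hypersurface. We call $z$ *degenerate* if $w(z)=0$ and $\nabla w(z)=0$. At such a point, Theorem 3.1 shows that $r^{-2}w(z+rx)$ subconverges in $C^1_{\rm loc}$ as $r\to0$. The limits are called *blow-ups*.

**Theorem 5.1.** *Every blow-up at a degenerate point is either a semidefinite quadratic form or a function*

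$$
a_+(\nu\cdot x)_+^2-a_-(\nu\cdot x)_-^2,\qquad |\nu|=1,\quad a_\pm\ge0,\quad a_++a_->0. \tag{5.1}
$$

**Theorem 5.2.** *Let $z\in\Gamma^+\cap\Gamma^-$ be degenerate, and suppose that*

$$
\hat u(z)<v(\nabla h(z))\det D^2h(z)<\overline u(z). \tag{5.2}
$$

*Then $\Gamma^+$ and $\Gamma^-$ are $C^1$ hypersurfaces near $z$, and they are tangent to each other at $z$.*

The middle term of (5.2) is the production that would be chosen at $z$ without any bounds. The condition corresponds to $\lambda_\pm>0$ in [24]. It is equivalent to $f_-<\det D^2h<f_+$ at $z$, and so these inequalities hold near $z$.

*Proof of Theorem 5.1.* *Step 1: homogeneity.* Center at $z$ as in Section 3.1, and let $f_+(0)=1+\kappa$ with $\kappa>0$. The quantity

$$\mathcal V(r)=\int\Phi(\psi_r^*)\,dy+\int\Big[\Phi(\psi_r)+\kappa\,\Phi\big(\max\{\psi_r,h_r\}\big)\Big]dx$$

is bounded. On bounded sets $r\partial_rh_r=O(r)$.

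We claim that applying $r\partial_r$ to the bracket gives $f(rx)\,r\partial_r\Phi(\psi_r)+O(r)$ a.e. On $\{w_r\ne0\}$ this follows from (2.3). On $\{w_r=0\}$ we have $\nabla w_r=0$ a.e., so $r\partial_r\psi_r=r\partial_rh_r=O(r)$ and both sides are $O(r)$.

By (3.1), $r\mathcal V'(r)=-\mathcal D(\psi_r)+O(r)$. Hence $\int_0^{r_0}\mathcal D(\psi_r)\,dr/r<\infty$, and every limit of $\psi_r$ is homogeneous.

Now write $\psi,w,f$ for the limits. Then $w=\psi-\frac12x\cdot D^2h(0)x$ and $cI\le D^2\psi\le CI$. Also (2.3) holds with $f_-=1$ and $f_+=1+\kappa$.

*Step 2: an energy inequality.* Fix a direction $e$, and put $F=(w(\cdot+se)-w)/s$ and $\omega=\partial_ew$. We have

$$\frac{f(\cdot+se)-f}s=\operatorname{div}(U_s\nabla F),\qquad U_s=\int_0^1\operatorname{cof}\big(D^2\psi+tsD^2F\big)\,dt,$$

because cofactors of Hessians are divergence free. By (2.3), the product of the left side with $F$ is nonnegative.

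Multiply by $Fe^{-\psi}$, integrate by parts, and let $s\to0$. Both $U_s\to f(D^2\psi)^{-1}$ and $\nabla F\to\nabla\omega$ converge boundedly in $L^2_{\rm loc}$. Homogeneity gives $(D^2\psi)^{-1}\nabla\psi=x$ and $x\cdot\nabla\omega=\omega$. We obtain

$$\int(D^2\psi)^{-1}\nabla\omega\cdot\nabla\omega\ e^{-\psi}f\,dx\le\int\omega^2e^{-\psi}f\,dx .$$

Pass to the variable $y=\nabla\psi(x)$. With $V=\psi^*$, homogeneity gives $V(y)=\psi(x)$. With $d\pi=e^{-V}dy$, the inequality becomes

$$
\int(D^2V)^{-1}\nabla_y\omega\cdot\nabla_y\omega\,d\pi\le\int\omega^2\,d\pi. \tag{5.3}
$$

*Step 3: rigidity.* The condition $\int\omega\,d\pi=0$ is linear in $e$, so it holds for all $e$ in some hyperplane $\nu^\perp$. For such $e$, (5.3) is the reverse of the Brascamp–Lieb inequality [3]. We follow the standard $L^2$ proof of that inequality.

The operator $\mathcal A=-\Delta+\nabla V\cdot\nabla$ on $L^2(\pi)$ has a spectral gap and has $C_c^\infty$ as a core. Solve $\mathcal A\zeta=\omega$. Integration by parts, first on the core, gives

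$$\int\omega^2d\pi=\int\nabla\omega\cdot\nabla\zeta\,d\pi=\int\big(|D^2\zeta|^2+D^2V\nabla\zeta\cdot\nabla\zeta\big)d\pi .$$

Take twice the middle expression minus the last, and use Young's inequality:

$$\int\omega^2d\pi\le\int(D^2V)^{-1}\nabla\omega\cdot\nabla\omega\,d\pi-\int|D^2\zeta|^2d\pi .$$

By (5.3), $\zeta$ is affine. So $\omega=\nabla V\cdot\nabla\zeta=x\cdot\nabla\zeta$ is linear in $x$.

Thus $\partial_ew$ is linear for every $e\perp\nu$. By homogeneity, $w$ is a quadratic form plus $c\,(\nu\cdot x)_+^2$ for some $c\in\mathbb R$. If $c=0$, then $f$ is constant, so $w$ cannot take both signs.

If $c\ne0$, then $f$ takes two different constant values on the two half-spaces. Orient $\nu$ toward the larger value. By (2.3), $w\ge0$ on $\{\nu\cdot x>0\}$ and $w\le0$ on $\{\nu\cdot x<0\}$. So on $\nu^\perp$ we have $w=0$ and $\partial_\nu w\ge0$. Since $\partial_\nu w$ is linear there, it vanishes there. This gives (5.1). ∎

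For Theorem 5.2 we need directional monotonicity. The strategy is that of [24], with $|\nabla w|^2$ as the barrier in place of $|w|$.

**Lemma 5.3.** *Let $z$ be a degenerate point at which (5.2) holds and some blow-up has the form (5.1). For each $\varepsilon>0$ there is a ball about $z$ in which $\partial_ew\ge0$ for all unit vectors $e$ with $e\cdot\nu\ge\varepsilon$.*

*Proof.* Center at $z$, and let $r\to0$ along the given blow-up sequence. Put

$$G=|\nabla w_r|^2-M\,\partial_ew_r,\qquad M=2(a_++a_-)/\varepsilon .$$

For the profile (5.1) this expression is nonpositive in $\overline{B_1}$. So $G\le o(1)$ there, uniformly in $e$.

Let $L=\operatorname{tr}\big((D^2\psi_r)^{-1}D^2\,\cdot\,\big)$, which is uniformly elliptic by Theorem 3.1. In $\{w_r\ne0\}$, we have $w_r\in W^{3,s}_{\rm loc}$ for every $s<\infty$, and differentiating (2.3) gives $L\nabla w_r=O(r)$. Also $|D^2w_r|\ge c$ there, because by (5.2) $\det D^2\psi$ stays away from $\det D^2h$. Hence, for small $r$ and a fixed $c_1>0$,

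$$L\big(G-c_1|x-x_0|^2\big)>0\quad\text{a.e. in }B_1\cap\{w_r\ne0\},\ \text{ for every }x_0.$$

Suppose $G(x_0)>0$ for some $x_0\in B_{1/2}$. For small $r$, the function $G-c_1|x-x_0|^2$ is negative on $\partial B_1$. So it has a positive interior maximum at some point $x_1$. The strong maximum principle [17, Theorem 9.6] gives $w_r(x_1)=0$. Since $G(x_1)>0$, the vector $\xi=\nabla w_r(x_1)$ is nonzero.

Blow up $\psi_r$ at $x_1$, after subtracting its tangent plane. The limit has a density that jumps upward across the hyperplane $\xi^\perp$. By Lemma 3.4, it is a quadratic form plus $\frac{k}{2}(\xi\cdot x)_+^2$ with $k>0$. So the difference quotients of $G-c_1|x-x_0|^2$ at $x_1$ subconverge to a linear function plus

$$k\,(\xi\cdot x)_+\ \xi\cdot(2\xi-Me).$$

Here $\xi\cdot(2\xi-Me)=G(x_1)+|\xi|^2>0$. Such a function is positive somewhere, contradicting the maximality of $x_1$. Therefore $G\le0$ in $B_{1/2}$, and so $\partial_ew_r\ge0$ there. ∎

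*Proof of Theorem 5.2.* We first show that both phases are nondegenerate near $z$. Let $w(x_0)>0$. At a positive interior maximum of $w-c|x-x_0|^2$ we would have $D^2\psi\le D^2h+2cI$, and hence $f_+\le\det(D^2h+2cI)$. For small $c$ this contradicts (5.2). The negative phase is treated in the same way. By continuity,

$$\sup_{B_r(x_0)}(\pm w)\ge cr^2\qquad\text{for }x_0\in\Gamma^\pm\text{ near }z\text{ and small }r .$$

A blow-up at $z$ therefore takes both signs, so it has the form (5.1). By Lemma 5.3, $w$ is nondecreasing near $z$ along an open cone of directions around $\nu$. Hence $\Gamma^+$ and $\Gamma^-$ are Lipschitz graphs near $z$.

Let $z'$ be a degenerate point of either graph, close to $z$. A blow-up at $z'$ is nonzero and is monotone along the same open cone. It cannot be a quadratic form, so it has the form (5.1) with some direction $\nu'$. By Lemma 5.3, in small neighborhoods of $z'$ the free boundary is a graph over $\nu'^\perp$ with arbitrarily small Lipschitz constant.

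So each graph function is strictly differentiable at the degenerate points. It is $C^{1,1}$ near all other points. It is therefore $C^1$. At $z$, both graphs have normal $\nu$. ∎

## 6. Conclusions and Outlook

The optimal production in the OPT model is discontinuous, but it increases with the producer's profit. We have shown that this monotonicity makes the optimal map locally bi-Lipschitz in every dimension, up to a sharp convexity threshold for the production cost. It also excludes crosses in the interface, and it gives $C^1$ free boundaries at branch points satisfying (5.2).

Our results are interior estimates for the quadratic cost without capacity bounds on the plan. They do not cover the endpoint $D^2p\ge-I$. The cost in Theorem 4.1 is only $C^{1,1}$, and we do not know whether a smooth cost can produce a non-Lipschitz map. The structure of the set of points with quadratic blow-ups also remains open.

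## Appendix A. Proof of Lemma 3.5

Write $P=P_\kappa$ and $g=g_\kappa$, and subtract an affine function from $\psi$ so that $\phi=\psi-P$. Integrals in $x$ are over $B_{3/4}$ unless stated otherwise.

### A.1. Linearized Equation

We have $x\cdot\nabla P\ge|x|^2$, and $\|\phi\|_{C^1(B_{3/4})}$ is small. Hence $\nabla\psi(B_{3/4})\supset B_{1/2}$. For continuous $\xi$ supported in $B_{1/2}$, it follows that

$$
\int\xi(\nabla\psi)f\,dx=\int\xi\,dy=\int\xi(\nabla P)g\,dx. \tag{A.1}
$$

With $\xi=\zeta$ this reads

$$\int[\zeta(\nabla\psi)-\zeta(\nabla P)]\,g+\int\zeta(\nabla\psi)(f-g)=0 .$$

Taylor's formula and the bound $\int|\nabla\phi||f-g|\le C\sqrt{mE}$ give (ii).

### A.2. Caccioppoli Inequality

Let $\theta$ be small. Let $\tilde P$ be a convex function on $\mathbb R^n$ with density $g$ and $D^2\tilde P\le2\Lambda I$. Assume that $\nabla\tilde P$ and $\nabla\psi$ are within $\theta$ of $\nabla P$ on $B_{3/4}$. Then (A.1) holds with $\tilde P$ in place of $P$.

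Put $\tilde\phi=\psi-\tilde P$ and $\sigma=\psi^*-\tilde P^*$, where $\psi^*$ is the Legendre transform over $B_{3/4}$. The Fenchel inequality and the bound on $D^2\tilde P$ give

$$\tilde\phi+\sigma(\nabla\tilde P)\ge0,\qquad \tilde\phi+\sigma(\nabla\psi)\le-\frac{|\nabla\tilde\phi|^2}{4\Lambda}.$$

Take a cutoff $\eta$ that equals one on $B_{3\Lambda\theta}$, is supported in $B_{4\Lambda\theta}$, and has $|\nabla\eta|\le2/\theta$. Applying (A.1) with $\xi=\eta^2\sigma$ yields

$$c\int\eta^2(\nabla\psi)|\nabla\tilde\phi|^2\le\int\tilde\phi\,\big[\eta^2(\nabla\tilde P)-\eta^2(\nabla\psi)\big]g+\int\tilde\phi\,\eta^2(\nabla\psi)(g-f).$$

The bracket is bounded in absolute value by $C\theta^{-1}\eta(\nabla\psi)|\nabla\tilde\phi|+C\theta^{-2}|\nabla\tilde\phi|^2$. All integrands vanish outside $B=B_{5\Lambda\theta}$, and $\eta(\nabla\psi)=1$ on $B_{2\theta}$. By Young's inequality,

$$
\int_{B_{2\theta}}|\nabla\tilde\phi|^2\le\frac C{\theta^2}\int_B\tilde\phi^2+\frac C{\theta^2}\|\tilde\phi\|_{L^\infty(B)}\int_B|\nabla\tilde\phi|^2+C\int_B|\tilde\phi||f-g|. \tag{A.2}
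$$

### A.3. Decay Estimate

If $m^{1+1/n}\ge\varepsilon_0E$, then (i) holds with $R=I$, because $E(\psi_\theta)\le\theta^{-n-2}E$. It remains to show that, for suitable $\theta$ and small $\varepsilon_0$, the excess can be halved when $m^{1+1/n}<\varepsilon_0E$.

Suppose not. Then there are counterexamples $\psi_j$ with $E_j=\epsilon_j^2\to0$, $m_j^{1+1/n}=o(\epsilon_j^2)$ and $\kappa_j\to\kappa$. In particular $m_j=o(\epsilon_j)$. Along a subsequence, $\phi_j/\epsilon_j\to\varphi$ weakly in $H^1(B_1)$ and strongly in $L^2(B_1)$, with $\|\varphi\|_{H^1}\le C$.

By (ii), $\int g\,\nabla\zeta(\nabla P)\cdot\nabla\varphi=0$ for smooth, and hence for Lipschitz, functions $\zeta$ compactly supported in $B_{1/2}$. Writing $x=(x',x_n)$, this is the weak form of

$$g\,\Delta_{x'}\varphi+\varphi_{nn}=0\quad\text{in }B_{1/(2\Lambda)}.$$

All derivatives of $\varphi$ in $x'$ solve the same equation. By energy estimates and the equation itself, these derivatives and their $x_n$-derivatives are continuous and locally bounded. Moreover, $\varphi$ is smooth up to the interface from each side. Taylor's formula gives

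$$\varphi=\ell+\nabla P\cdot Nx+O(|x|^3),\qquad N=\begin{pmatrix}\frac12D_{x'}^2\varphi(0)&\nabla_{x'}\varphi_n(0)\\[2pt]0&-\frac12\Delta_{x'}\varphi(0)\end{pmatrix},$$

where $\ell$ is affine and all bounds depend only on $n$ and $\Lambda$.

The matrices $R_j=e^{-\epsilon_jN}$ lie in $SL(n)$, preserve $\{x_n>0\}$, and satisfy $|R_j-I|\le C\epsilon_j$. Apply (A.2) with $\tilde P_j=P_{\kappa_j}\circ R_j^{-1}+\epsilon_j\ell$. The functions $\tilde\phi_j/\epsilon_j$ are bounded in $H^1$ and converge in $L^2$ to $\varphi-\ell-\nabla P\cdot Nx=O(|x|^3)$. We bound the three terms on the right of (A.2).

- The first is at most $(C\theta^{n+4}+o(1))\epsilon_j^2$.
- The second is $o(\epsilon_j^2)$, since $\tilde\phi_j\to0$ uniformly on $B$.
- By the embedding $H^1\subset L^{2n/(n-1)}$, the third is at most $C\epsilon_jm_j^{(1+1/n)/2}=o(\epsilon_j^2)$.

Therefore

$$E\big((\psi_j)_\theta\circ R_j\big)\le C\theta^{-n-2}\int_{B_{2\theta}}|\nabla\tilde\phi_j|^2\le\big(C\theta^2+o(1)\big)E_j,$$

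with $C$ independent of $\theta$. Choosing $\theta$ with $C\theta^2\le\frac14$ gives a contradiction. ∎
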